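# When Do the Iterates of SZO-LP Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** SZO-LP is a safe zeroth-order method whose iterates are known to have a KKT accumulation point. We ask whether the iterates themselves converge when the problem is real analytic. They need not: on a bilinear program over a box in $\mathbb R^3$, they sweep an entire edge infinitely often, from every strictly feasible starting point and for every choice of the input parameters. We then determine which widths of the near-active band prevent this. The iterates converge on all analytic problems satisfying LICQ if and only if the ratio of the band width to the tightening constant tends to zero, however slowly. We also prove that SZO-LP reaches tolerance $\epsilon$ on every such problem in $O(1/\epsilon)$ iterations, after travelling a distance $O(\log(1/\epsilon))$. The bilinear program attains both bounds.

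## 1 Introduction

Safe zeroth-order methods optimize a running system from function values without violating its constraints [1, 2, 3]. Each iterate is a set point applied to the system. It therefore matters whether the set points settle, and how far they travel before they do.

The method SZO-LP of Guo, Wang, Jiang, Kamgarpour and Ferrari-Trecate [1] finds its directions by linear programming over the near-active constraints. A single parameter $\epsilon_k$, which is doubled or halved along the run, determines both which constraints are near-active and how much descent is required. It is shown in [1] that an accumulation point satisfying LICQ is a KKT point. Convergence of the whole sequence is not discussed there, and the iteration complexity is left open.

SZO-LP belongs to Zoutendijk's family of feasible direction methods [4]. Pironneau and Polak [5] obtained rates for this family under convexity assumptions. Recent derivative-free members for nonconvex problems [6, 7] have guarantees for their accumulation points. For analytic or semialgebraic data one expects more. The Łojasiewicz inequality [8] gives convergence of the whole sequence for line-search methods [9] and proximal methods [10]. The closest result to ours is due to Bolte and Pauwels [11], who prove such convergence for SQP methods and for the moving balls method, a first-order relative of SZO-QQ [2]. Their argument needs strongly convex subproblems and does not cover SZO-LP.

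Several failures of other methods are known. Wolfe [12] showed that feasible direction methods without an anti-jamming device can converge to a nonstationary point. Powell [13] made coordinate descent cycle from special starting points. The nonconvergent sequences in [14, 15] use smooth convex functions built by interpolation. Our example has a quadratic objective and bound constraints, and every run on it fails to converge.

We prove the following results.

- **Nonconvergence.** On an explicit bilinear program, every run of SZO-LP has a whole segment of accumulation points (Theorem 3).
- **An exact remedy.** Multiply the near-active band and the step length by a factor $\omega(\epsilon_k)$. The iterates converge on all analytic problems with LICQ if and only if $\omega(\epsilon)\to0$, and they then have finite length (Theorem 1 and Corollary 1). No second-order condition or strict complementarity is needed. For convex analytic problems, the unmodified method already has finite length.
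- **Sharp rates.** On analytic problems with LICQ, SZO-LP needs $O(1/\epsilon)$ iterations, whereas sufficient decrease alone gives $O(1/\epsilon^2)$. Its objective values converge at rate $O(1/k)$, and its path length is $O(\log(1/\epsilon))$. None of these orders can be improved (Theorems 2 and 3).

*Notations:* $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ denote positive constants whose values may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the problem and the run, but not on the iteration index.

## 2 Problem Formulation

Consider
$$\min_{x\in\Omega} f_0(x),\qquad \Omega=\{x\in\mathbb R^d: f_i(x)\le0,\ i=1,\dots,m\},\tag{1}$$
and write $\sigma_i=-f_i$ for the slack of constraint $i$. The following two assumptions hold throughout.

**Assumption 1.** The functions $f_0,\dots,f_m$ are continuously differentiable, and real analytic on a neighbourhood of $\Omega$. On $\Omega$ they are $L$-Lipschitz and their gradients are $M$-Lipschitz, with $L,M>0$ known.

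**Assumption 2.** The point $x_0$ is strictly feasible, and $\{x\in\Omega:f_0(x)\le f_0(x_0)\}$ is bounded.

Apart from analyticity, this is the setting of [1], with $L$ and $M$ taken to be valid for the objective as well.

**Definition 1.** A point $y\in\Omega$ is a *KKT point* if there is $\lambda\ge0$ with $\nabla f_0(y)+\sum_i\lambda_i\nabla f_i(y)=0$ and $\lambda_if_i(y)=0$ for all $i$. *LICQ* holds at $y$ if the gradients of the constraints active at $y$ are linearly independent.

Suppose LICQ holds at $x_c\in\Omega$. Let $I$ be the active set at $x_c$, and let $J(x)$ be the matrix with rows $\nabla f_i(x)^\top$, $i\in I$. Near $x_c$, the map
$$\lambda(x)=-\big(J(x)J(x)^\top\big)^{-1}J(x)\nabla f_0(x)\in\mathbb R^I\tag{2}$$
is Lipschitz, and at KKT points it equals the unique multiplier.

**Definition 2.** The *multiplier modulus* $H(x_c)<\infty$ is the infimum of the numbers $H\ge0$ such that $\|\lambda(y)-\lambda(y')\|_1\le H\|y-y'\|$ for all KKT points $y,y'$ in some neighbourhood of $x_c$.

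## 3 Algorithm: SZO-LP with an Adjustable Band

### 3.1 Gradient estimation and the linear program

At a strictly feasible $x$, let $g_i(x,\epsilon)$ be the forward-difference gradient of $f_i$ with increment
$$\nu=\frac1{\sqrt d}\min\Big\{\frac{\min_j\sigma_j(x)}L,\ \frac{2\epsilon}M\Big\}.$$
The samples are feasible, and by [1, Lemma 1],
$$\|g_i(x,\epsilon)-\nabla f_i(x)\|\le\epsilon.\tag{3}$$

A *band factor* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(2\epsilon)\le2\omega(\epsilon)$. Put $\omega_0=\lim_{\epsilon\downarrow0}\omega(\epsilon)$. The band width, step length and near-active set are
$$b(\epsilon)=2\omega(\epsilon)\epsilon,\qquad \gamma(\epsilon)=\frac{b(\epsilon)}{8(M+L)},\qquad \mathcal A(x,\epsilon)=\{i\ge1:\sigma_i(x)\le b(\epsilon)\}.$$
Note that $2b(\epsilon)\le b(2\epsilon)\le4b(\epsilon)$. The subproblem is
$$v(x,\epsilon)=\max\big\{-g_0(x,\epsilon)^\top s:\ \|s\|_1\le1,\ \ g_i(x,\epsilon)^\top s\le-2\epsilon\ \ \forall i\in\mathcal A(x,\epsilon)\big\},\tag{4}$$
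with $v=-\infty$ if it is infeasible. We say that $\epsilon$ *passes* at $x$ if $v(x,\epsilon)\ge2\epsilon$, and that it *fails* otherwise.

### 3.2 The iteration

**Algorithm 1.** Given $x_0$, $\epsilon_0>0$ and $K_{\rm switch}$, do the following for $k=0,1,\dots$

1. *Doubling.* If $2\epsilon_k$ passes at $x_k$, set $x_{k+1}=x_k$ and $\epsilon_{k+1}=2\epsilon_k$.
2. *Move.* Otherwise, if $\epsilon_k$ passes at $x_k$, take any solution $s_k$ of (4) at $(x_k,\epsilon_k)$. Set $x_{k+1}=x_k+\gamma(\epsilon_k)s_k$ and $\epsilon_{k+1}=\epsilon_k$.
3. *Halving.* Otherwise, set $x_{k+1}=x_k$ and $\epsilon_{k+1}=\epsilon_k/2$.

For $k<K_{\rm switch}$, a move also tries the longest step inside the local feasible set of [1] and keeps the better of the two points. We use only the fact that this set consists of strictly feasible points [1, Theorem 1].

**For $\omega\equiv1$, Algorithm 1 is exactly SZO-LP.** An example with $\omega_0=0$ is $\omega(\epsilon)=1/\log(e+1/\epsilon)$. Every iteration uses $O(d)$ samples.

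We let the algorithm run forever. Put $\tau_n=2^{-n}\epsilon_0$, and let $k_n$ be the first index with $\epsilon_k=\tau_n$. With stopping tolerance $\epsilon_{\min}=\tau_n$, the method would stop at $k_n$. *Stage $n$* consists of the iterations $k_n\le k<k_{n+1}$. Two facts follow from the definition:

- $\epsilon_k\ge\tau_n$ for all $k<k_{n+1}$;
- for $n\ge1$, the value $2\tau_n$ fails at $x_{k_n}$.

## 4 Convergence Properties of the Method

Write $\gamma_k=\gamma(\epsilon_k)$ and $v_k=v(x_k,\epsilon_k)$. Sums of $\gamma_k$ always run over moves only. The first lemma, proved in Appendix A, adapts Lemma 2 and Theorem 2 of [1] to a general band factor.

**Lemma 1.** The iterates are strictly feasible and bounded, $f_0(x_k)$ is nonincreasing with a finite limit $f^*$, and $\epsilon_k\to0$. Put $r_k=f_0(x_k)-f^*$. Every move with $k\ge K_{\rm switch}$ satisfies
$$r_k-r_{k+1}\ge\tfrac14\gamma_kv_k\ge\tfrac12\gamma_k\epsilon_k,\qquad \sigma_i(x_{k+1})\ge\sigma_i(x_k)\quad\forall i\in\mathcal A(x_k,\epsilon_k).\tag{5}$$

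Analyticity enters only through the next lemma, proved in Appendix B. It says that where the linear program offers little descent, the objective gap is almost a weighted sum of near-active slacks.

**Lemma 2.** Let $x_c$ be an accumulation point satisfying LICQ. Then $x_c$ is a KKT point. Moreover, there are a closed ball $U$ centred at $x_c$ and constants $C>0$ and $\eta,\delta_0\in(0,1)$ with the following property. If $x\in U$ is strictly feasible and
$$\max\{v(x,\epsilon),2\epsilon\}\le\delta\le\delta_0,$$
then $\mathcal A(x,\epsilon)\subset I$, and there is $\mu\in\mathbb R^I_{\ge0}$, vanishing outside $\mathcal A(x,\epsilon)$, such that

- (a) $\|\nabla f_0(x)+J(x)^\top\mu\|\le C\delta$ and $\|\mu-\lambda(x)\|\le C\delta$;
- (b) $\big|f_0(x)-f^*-\sum_i\mu_i\sigma_i(x)\big|\le C\delta^{1+\eta}$;
- (c) some KKT point lies within distance $C\delta^\eta$ of $x$.

The usual finite-length argument [8, 9, 10] would need $v_k\ge cr_k^\theta$ with $\theta<1$. Part (b) gives only $r_k\le Cb(\epsilon_k)+Cv_k^{1+\eta}$. For SZO-LP this corresponds to the excluded exponent $\theta=1$. The following theorem gives a condition under which this borderline case is harmless.

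**Theorem 1.** Suppose that one accumulation point $x_c$ satisfies LICQ and
$$\omega_0\,H(x_c)<\tfrac14.\tag{6}$$
Then the iterates have finite length and converge to the KKT point $x_c$. More precisely, there is $\alpha\in(0,1)$ such that
$$\sum_{l\ge k}\gamma_l\le Cr_k^\alpha\quad\text{for all large }k.\tag{7}$$

The proof is in Appendix C. Its idea is to establish a Łojasiewicz inequality over blocks of iterations rather than single ones. During a run of moves with little descent, the constraints with large multipliers stay near-active, so their slacks cannot decrease. By (b), the descent must then come from a change in the multipliers. Condition (6) makes this change too small to sustain a long run.

**Remark 1.** Condition (6) always holds if $\omega_0=0$. For SZO-LP itself, it holds if $x_c$ is an isolated KKT point. It also holds if all $f_i$ are convex, since all solutions of a convex program have the same multipliers. In both cases $H(x_c)=0$.

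The next theorem bounds the complexity without assuming (6). Call $\omega$ *subpolynomial* if $\omega(\epsilon)/\epsilon^a\to\infty$ as $\epsilon\downarrow0$ for every $a>0$. This includes every $\omega$ with $\omega_0>0$, as well as the logarithmic factor above.

**Theorem 2.** Let $\omega$ be subpolynomial, and let every accumulation point satisfy LICQ.

1. The point $x_{k_n}$ satisfies the KKT conditions up to $O(\tau_n)$, and
$$k_n=O(1/\tau_n),\qquad \sum_{k<k_n}\|x_{k+1}-x_k\|=O(\log(1/\tau_n)),\qquad r_k=O(1/k).$$
2. If (6) also holds, then $k_n=O(\tau_n^{-\beta})$ for some $\beta<1$.

**Proof.** The accumulation set is compact. Hence finitely many balls from Lemma 2 contain all late iterates. For large $n$, apply that lemma at $(x_{k_n},2\tau_n)$ with $\delta=4\tau_n$. Part (a) gives the KKT statement, since $\mu$ is bounded and supported on slacks of size at most $4\tau_n$. Part (b) gives
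$$r_{k_n}\le Cb(2\tau_n)+C\tau_n^{1+\eta}\le Cb(\tau_n).\tag{8}$$

Let $D_n$ be the sum of the $\gamma_k$ over stage $n$. For a move in this stage write $\epsilon_k=2^{j_k}\tau_n$, so that $\gamma_k\ge c\,2^{j_k}b(\tau_n)$. Each maximal run of doublings is followed by a move $k$ and has length at most $j_k$. The stage has one more halving than it has doublings. Therefore
$$k_{n+1}-k_n\le1+\sum_{\text{moves}}(1+2j_k)\le1+C\,\frac{D_n}{b(\tau_n)}.\tag{9}$$

*Proof of Point 1.* By (5) and (8),
$$D_n\le 2r_{k_n}/\tau_n\le Cb(\tau_n)/\tau_n\le C.$$
Summing over the stages gives the length bound. By (9), $k_{n+1}-k_n\le C/\tau_n$, and so $k_n\le C/\tau_n$. For $k$ in stage $n$, we get $r_k\le C\tau_n\le C/k_{n+1}\le C/k$.

*Proof of Point 2.* By (7) and (8), $D_n\le Cb(\tau_n)^\alpha$. Since $\omega$ is subpolynomial, (9) gives $k_{n+1}-k_n\le C\tau_n^{-(1-\alpha/2)}$. Sum over the stages. $\blacksquare$

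## 5 Nonconvergence on a Bilinear Problem

### 5.1 Formulation of the problem

For $0<h\le1/20$ and $x=(p,q,t)$, consider
$$\min\ 9p+q+\frac th\,(3q-4p)\quad\text{subject to}\quad 0\le p\le1,\ \ 0\le q\le1,\ \ 0\le t\le h.\tag{10}$$
The constraint functions are $-p,\ p-1,\ -q,\ q-1,\ -t,\ t-h$. LICQ holds at every feasible point. On the box,
$$\partial_pf_0=9-\frac{4t}h\in[5,9],\qquad \partial_qf_0=1+\frac{3t}h\in[1,4],\qquad \partial_tf_0=\frac{3q-4p}h.$$
Also $\partial_pf_0+\partial_qf_0\in[9,10]$ and
$$p+q\le f_0\le10\max\{p,q\}.\tag{11}$$
The KKT points form the edge $E=\{(0,0,t):0\le t\le h\}$, and all of them are global minimizers.

Each function is affine in each coordinate separately, so the finite differences are exact. The Hessian of $f_0$ has norm $5/h$. Thus every valid $M$ is at least $100$, and $\gamma(\epsilon)\le b(\epsilon)/800$.

### 5.2 Behaviour of the iterates

**Theorem 3.** Let $\omega_0>0$ and $h=\omega_0/20$; for SZO-LP, $h=1/20$. Run Algorithm 1 on (10) from any strictly feasible $x_0$, with any $\epsilon_0$ and $K_{\rm switch}$ and any valid $L,M$. Then the set of accumulation points is the whole edge $E$, and
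$$k_n=\Theta(1/\tau_n),\qquad \sum_{k<k_n}\|x_{k+1}-x_k\|=\Theta(\log(1/\tau_n)),\qquad f_0(x_k)=\Theta(1/k).$$

In each stage, the method roughly halves $p$ and then roughly halves $q$. The derivative $\partial_tf_0$ is negative when $q\approx p$ and positive when $q\approx2p$, so $t$ is driven alternately to its two bounds.

**Proof.** *Step 1: where a test can fail.* We claim that if $\epsilon$ is small and fails at $(p,q,t)$, then
$$p,q\le b(\epsilon),\tag{12}$$
$$3q-4p\ge0.9\,b(\epsilon)\ \Rightarrow\ t\le b(\epsilon),\qquad 3q-4p\le-0.9\,b(\epsilon)\ \Rightarrow\ t\ge h-b(\epsilon).\tag{13}$$

For small $\epsilon$, each coordinate has at most one near-active bound. Such a bound requires the corresponding component of $s$ to point inward with magnitude at least $2\epsilon$.

Suppose that $p$ or $q$ exceeds $b(\epsilon)$. Give that coordinate the component $-(1-4\epsilon)$, and choose the other two components in $\{0,\pm2\epsilon\}$ as their bounds require. This direction is feasible in (4). Hence, for small $\epsilon$,
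$$v\ge1-4\epsilon-2\epsilon(9+4/h)\ge\tfrac12\ge2\epsilon.\tag{14}$$
This proves (12).

Now suppose that (12) holds and one implication in (13) is violated. Then $|\partial_tf_0|\ge1.8\,\omega_0\epsilon/h=36\epsilon$, and the direction
$$s=\big(2\epsilon,\ 2\epsilon,\ -(1-4\epsilon)\operatorname{sign}\partial_tf_0\big)$$
is feasible in (4). It gives $v\ge36\epsilon(1-4\epsilon)-20\epsilon\ge2\epsilon$, so $\epsilon$ passes. This proves (13).

*Step 2: each late stage starts near $t=h$.* By (5), a move with $k\ge K_{\rm switch}$ can decrease $p$ only if $p>b(\epsilon_k)$, and likewise for $q$. Consequently,
$$\text{if such a move decreases $p$ or $q$, the new value exceeds }0.99\,b(\epsilon_k).\tag{15}$$

Put $B=b(2\tau_n)$. Take $n$ so large that Step 1 applies to $2\tau_n$, that $k_n>K_{\rm switch}$, and that $p,q\ge B$ at iteration $K_{\rm switch}$. Every iteration before $k_n$ has $\epsilon_k\ge2\tau_n$. So (15) gives $p,q\ge0.99B$ at $x_{k_n}$.

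Since $2\tau_n$ fails at $x_{k_n}$, (12) gives $p,q\le B$ there. Thus $3q-4p\le-0.96B$, and (13) yields $t\ge h-B$.

*Step 3: each late stage passes near $t=0$.* At $x_{k_{n+1}}$ we have $q\le b(\tau_n)\le B/2$. Let $k$ be the first iteration of stage $n$ after which $q<0.99B$. It is a move that decreases $q$, and (15) forces $\epsilon_k=\tau_n$. Since it is a move, $2\tau_n$ fails at $x_k$. At $x_k$ we therefore have $p\le B$ and $0.99B\le q\le B$.

We claim that $p\le b(\tau_n)$ at $x_k$. Otherwise no bound on $p$ or $q$ is near-active. Write $s_k=(s_p,s_q,s_t)$, where $s_q<0$. Then $(s_p+s_q,0,s_t)$ is also feasible in (4). It is strictly better because $\partial_pf_0>\partial_qf_0$, which contradicts the optimality of $s_k$.

Hence $p\le B/2$ and $3q-4p\ge0.97B$. Applying (13) with $\epsilon=2\tau_n$ gives $t\le B$ at $x_k$.

*Step 4: conclusions.* By (11) and Step 2, $f_0(x_k)\to0$, so $p$ and $q$ tend to $0$. The coordinate $t$ comes arbitrarily close to both $0$ and $h$ infinitely often, in steps that tend to zero. The accumulation set is therefore $E$.

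Every late stage has length at least $h-2B\ge h/2$, which gives the lower bound on the path length. By (5) and (11), the moves of stage $n$ satisfy
$$\sum\gamma_k^2\le\sum\gamma_k\epsilon_k\le2r_{k_n}\le20B\le80\tau_n.$$
Since $\sum\gamma_k\ge h/2$, the Cauchy–Schwarz inequality shows that the stage has at least $h^2/(320\tau_n)$ moves. So $k_n\ge c/\tau_n$. For $k$ in stage $n$, Step 2 and (11) give
$$f_0(x_k)\ge f_0(x_{k_{n+1}})\ge b(\tau_n)\ge2\omega_0\tau_n\ge c/k.$$
The matching upper bounds follow from Theorem 2. $\blacksquare$

Theorems 1 and 3 together give the characterization.

**Corollary 1.** For a band factor $\omega$, the following are equivalent.

1. $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$.
2. Every run has finite length and converges to a KKT point, on every problem satisfying Assumptions 1 and 2 and LICQ on $\Omega$.
3. On every bilinear program over a box in $\mathbb R^3$ with nonempty interior, at least one run converges.

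In Theorem 3, $H=7/h$ along $E$, so $\omega_0H=140$. Thus the threshold in (6) is optimal up to an absolute constant.

**Remark 2.** Narrowing the band shortens the steps, yet it can make the method exponentially faster. Take (10) with $h=1/20$, where SZO-LP needs $\Theta(1/\epsilon_{\min})$ iterations, and let $\omega\le1/20$ near $0$. The proofs of (12) and (14) hold for every $\omega$.

At a late move, (12) gives $p,q\le b(2\epsilon_k)\le\epsilon_k/5$, so $|\partial_tf_0|\le16\epsilon_k$. If both $p$ and $q$ were at most $b(\epsilon_k)$, we would have $v_k\le16\epsilon_k-18\epsilon_k<0$. Hence (14) applies, and $v_k\ge1/2$. By (5), (11) and (12), $D_n\le8r_{k_n}\le Cb(\tau_n)$. By (9), the method now needs only $O(\log(1/\epsilon_{\min}))$ iterations.

## 6 Conclusion

SZO-LP makes its near-active band proportional to its tightening constant, and this choice lies exactly at the limit of convergence. The cost converges at rate $O(1/k)$ on analytic problems with LICQ, but the set points can oscillate with constant amplitude forever. Any band factor that tends to zero removes the oscillation. A logarithmic factor does so with the same number of samples per iteration and an iteration exponent below $1$.

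Our rates are asymptotic for each problem and run, and we do not claim constants that are uniform over all analytic problems. It remains open whether Theorem 1 holds under weaker constraint qualifications.

## Appendix

### A Proof of Lemma 1

Consider a move from a strictly feasible $x_k$. Let $0<t\le\gamma_k$ be such that the segment from $x_k$ to $x_k+ts_k$ lies in $\Omega$. We have $\|s_k\|\le1$ and $M\gamma_k/2\le\epsilon_k/8$. By (3), for every $i\ge0$,
$$f_i(x_k+ts_k)\le f_i(x_k)+t\big(g_i(x_k,\epsilon_k)^\top s_k+\tfrac98\epsilon_k\big).$$
For near-active $i$, the bracket is negative. Every other constraint changes by at most $L\gamma_k\le b(\epsilon_k)/8<\sigma_i(x_k)$. No constraint can therefore reach zero for a first time in $(0,\gamma_k]$, and the whole step is strictly feasible.

For $i=0$, the bracket equals $-v_k+\frac98\epsilon_k\le-v_k/4$. This proves the inequalities in (5). The alternative early steps also preserve strict feasibility and descent. By Assumption 2, the iterates stay in a compact set, so $f^*$ is finite.

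The tests depend only on $(x,\epsilon)$. Hence a doubling is never immediately followed by a halving, or conversely, and $\epsilon_k$ is monotone between consecutive moves. Every $\epsilon>L$ fails, because $v\le L+\epsilon$. So every run of doublings is finite.

If there are finitely many moves, the run ends with an infinite sequence of halvings. Otherwise $\sum\gamma_k\epsilon_k<\infty$ by (5), so $\epsilon_k\to0$ along the moves. Monotonicity between moves extends this to the whole sequence. $\blacksquare$

### B Proof of Lemma 2

We use two inequalities of Łojasiewicz [8]. Let $G$ be real analytic near $\bar w$, with $G(\bar w)=0$. Then there are $C,a>0$ and $\theta\in(0,1)$ such that, near $\bar w$,
$$|G(w)|^\theta\le C\|\nabla G(w)\|,\qquad \operatorname{dist}\big(w,G^{-1}(0)\big)^a\le C|G(w)|.\tag{16}$$
Sign conditions are handled by the standard device of squared variables.

Choose a closed ball $U_0$ around $x_c$ on which the data are analytic, $J$ has full row rank, and the constraints outside $I$ are strictly negative. Let $U$ be a smaller concentric ball. Since $b(\epsilon)\le\delta$, we have $\mathcal A:=\mathcal A(x,\epsilon)\subset I$ when $\delta_0$ is small.

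*Proof of (a).* By the minimax theorem,
$$\max_{\|s\|_1\le1}\ \min_{i\in\mathcal A\cup\{0\}}(-g_i^\top s)=\min_w\Big\|\sum_{i\in\mathcal A\cup\{0\}}w_ig_i\Big\|_\infty,$$
where $w$ ranges over convex weights. If this value exceeded $\delta$, a maximizer would be feasible in (4) and would give $v(x,\epsilon)>\delta$. So the value is at most $\delta$. Extend the minimizing weights by zero on $I\setminus\mathcal A$. By (3),
$$\|w_0\nabla f_0(x)+J(x)^\top w_I\|\le C\delta.$$
Full row rank gives $\|J(x)^\top w_I\|\ge c(1-w_0)$. Hence $w_0$ is bounded away from zero when $\delta_0$ is small. The vector $\mu=w_I/w_0$ satisfies the first inequality in (a). The second follows from
$$\mu-\lambda(x)=(JJ^\top)^{-1}J(\nabla f_0+J^\top\mu).$$

*The point $x_c$ is a KKT point.* For each $k$, let $k'\ge k$ be the first iteration that is not a doubling. Then $x_{k'}=x_k$, and $2\epsilon_{k'}$ fails there. Apply (a) at $(x_k,2\epsilon_{k'})$ with $\delta=4\epsilon_{k'}\to0$, along a subsequence converging to $x_c$. In the limit, $\lambda(x_c)\ge0$ and $\nabla f_0(x_c)+J(x_c)^\top\lambda(x_c)=0$.

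*Proof of (b).* Define
$$\Phi(x,z)=f_0(x)-f^*+\sum_{i\in I}z_i^2f_i(x).$$
This function vanishes at $(x_c,\sqrt{\lambda(x_c)})$, where the square root is taken componentwise. Take $z_i=\sqrt{\mu_i}$. By (a), the point $(x,z)$ is as close to $(x_c,\sqrt{\lambda(x_c)})$ as needed once $U$ and $\delta_0$ are small.

Again by (a), $\|\nabla_x\Phi\|\le C\delta$. Also $|\partial_{z_i}\Phi|=2z_i\sigma_i(x)\le C\delta$, because $z_i=0$ unless $\sigma_i(x)\le\delta$. The first inequality in (16) gives $|\Phi(x,z)|\le C\delta^{1/\theta}$.

*Proof of (c).* Define
$$G(x,z,u)=\|\nabla\Phi(x,z)\|^2+\sum_{i\in I}\big(f_i(x)+u_i^2\big)^2.$$
It vanishes at $(x_c,\sqrt{\lambda(x_c)},0)$. If $(y,z',u')$ is a zero of $G$ with $y\in U_0$, then $y$ is a KKT point with multipliers $z_i'^2$. With $z$ as above and $u_i=\sqrt{\sigma_i(x)}$, we have $G\le C\delta^2$. For small $U$ and $\delta_0$, the second inequality in (16) gives such a zero within distance $C\delta^{2/a}$.

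Take $\eta=\min\{1/\theta-1,\ 2/a,\ 1/2\}$. $\blacksquare$

### C Proof of Theorem 1

We may assume that there are infinitely many moves, so that $r_k>0$ for all $k$. Fix $H>H(x_c)$ and $\bar\omega>\omega_0$ with $4\bar\omega H<1$.

Shrink $U$ and $\delta_0$ so that the KKT points supplied by Lemma 2(c) lie in a neighbourhood where Definition 2 holds with $H$. Suppose that Lemma 2 applies with the same $\delta$ at two points $x,x'$ and gives $\mu,\mu'$. Then (a), (c) and the Lipschitz continuity of $\lambda$ imply
$$\|\mu-\mu'\|_1\le H\|x-x'\|+C\delta^\eta.\tag{17}$$

Put $\alpha=\eta/(2m+3)$. Let $k_*\ge K_{\rm switch}$ be a large index with $x_{k_*}\in U$, such that $r_{k_*}<1$ and $\omega(\epsilon_k)\le\bar\omega$ for all $k\ge k_*$. Let $T\le\infty$ be the first later index with $x_T\notin U$. We will show that
$$\sum_{k_*\le k<T}\gamma_k\le Cr_{k_*}^\alpha,\tag{18}$$
with $C$ independent of $k_*$.

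Call a move *fast* if $v_k>r_k^{1-\alpha}$, and *slow* otherwise. By (5) and concavity, a fast move satisfies
$$\gamma_k\le\frac{4(r_k-r_{k+1})}{r_k^{1-\alpha}}\le\frac4\alpha\big(r_k^\alpha-r_{k+1}^\alpha\big).\tag{19}$$
These terms telescope, so it remains to bound the slow moves.

*Step 1: definition of a block.* Let $a\in[k_*,T)$ be a slow move. Put $r=r_a$ and $\delta=r^{1-\alpha}$. Since $2\epsilon_a\le v_a\le\delta$, Lemma 2 applies at $(x_a,\epsilon_a)$ and gives a vector $\mu$.

One of the $m+1$ disjoint intervals $(r^{2\alpha(j+1)},r^{2\alpha j}]$, $j=0,\dots,m$, contains no component of $\mu$. Let $\rho$ be its right endpoint. Call $i\in I$ *large* if $\mu_i>\rho$. Every other index satisfies $\mu_i\le\rho r^{2\alpha}$.

We have $r^{2\alpha m}\le\rho\le1$ and $\eta(1-\alpha)-\alpha\ge(2m+1)\alpha$. Therefore
$$\delta\le\delta^\eta\le\delta^{1+\eta}/r\le\rho r^\alpha.\tag{20}$$

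Let $c_0\in(0,1/2]$ be a constant, to be fixed in Step 3. Let $a'$ be the first index with $r-r_{a'}\ge c_0\rho r$, or $T$ if that comes earlier. It is finite because $r_k\to0$. The *block* of $a$ is $[a,a')$. Within it,
$$r-r_k<c_0\rho r,\qquad r_k\ge r/2.\tag{21}$$

*Step 2: every move in the block has $\gamma_k\ge cr$ and $\epsilon_k\ge cr$.* Suppose first that $\epsilon_k\le\epsilon_a$. The value $2\epsilon_k$ fails at $x_k$, and $4\epsilon_k\le2\delta$. Apply Lemma 2(b) at $(x_k,2\epsilon_k)$ with $2\delta$ in place of $\delta$. By (20) and (21),
$$r/2\le Cb(2\epsilon_k)+C\delta^{1+\eta}\le Cb(\epsilon_k)+Cr^{1+\alpha}.$$
For large $k_*$, this gives $b(\epsilon_k)\ge cr$. The argument covers $k=a$, so the case $\epsilon_k>\epsilon_a$ follows from the monotonicity of $b$. The constant $c$ does not depend on $c_0$.

*Step 3: large constraints stay near-active.* Let $K$ be a constant, to be fixed in Step 4. Suppose that $k\ge a$ is a move with $k+1<a'$ and $\|x_k-x_a\|\le K\rho r^\alpha$. By (5), (21) and Step 2,
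$$v_k\le 4(r_k-r_{k+1})/\gamma_k\le Cc_0\rho.$$
For small $c_0$, Lemma 2 applies at $(x_k,\epsilon_k)$ with $v_k$ in place of $\delta$. By (a) and (20), the resulting vector $\tilde\mu$ satisfies
$$\|\tilde\mu-\mu\|\le C\big(v_k+\|x_k-x_a\|+\delta\big)\le\rho\big(Cc_0+C(K+1)r^\alpha\big).$$
Fix $c_0$, independently of $K$, so small that also $Cc_0\le1/2$. Once $k_*$ is large in terms of $K$, the right-hand side is less than $\rho$. Every large $i$ then has $\tilde\mu_i>0$, and hence belongs to $\mathcal A(x_k,\epsilon_k)$.

*Step 4: the block is short.* Put $\ell_k=\sum_{a\le l<k}\gamma_l$, so that $\|x_k-x_a\|\le\ell_k$. We prove by induction that
$$\ell_k\le K\rho r^\alpha\qquad(a\le k<a').\tag{22}$$
This holds for $k=a$. Assume that it holds up to $k$, with $k+1<a'$. Let $k'$ be the last slow move in $[a,k]$. We first show that $\ell_{k'}\le C\rho r^\alpha$ with $C$ independent of $K$. This is trivial if $k'=a$, so suppose $k'>a$.

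Let $\underline\epsilon$ be the smallest $\epsilon_l$ among the moves in $[a,k')$. By Step 2, $\underline\epsilon\ge cr$. By Step 3, every large $i$ is near-active at each of these moves. By (5), its slack is nondecreasing on $[a,k']$. Thus, for large $i$,
$$\sigma_i(x_a)\le\sigma_i(x_{k'}),\qquad \sigma_i(x_a)\le b(\underline\epsilon)\le2\bar\omega\underline\epsilon.$$
For every other $i$, we have $\mu_i\sigma_i(x_a)\le\rho r^{2\alpha}\delta=\rho r^{1+\alpha}$, because $\mu_i=0$ unless $\sigma_i(x_a)\le\delta$.

Since $k'$ is slow, $v_{k'}\le\delta$. Lemma 2 therefore gives a vector $\mu'\ge0$ at $(x_{k'},\epsilon_{k'})$ with the same $\delta$. Using (5), Lemma 2(b), (17) and (20), we obtain
$$\begin{aligned}
\tfrac12\underline\epsilon\,\ell_{k'}\le r_a-r_{k'}
&\le\sum_i\mu_i\sigma_i(x_a)-\sum_i\mu_i'\sigma_i(x_{k'})+C\delta^{1+\eta}\\
&\le\sum_{i\ \rm large}(\mu_i-\mu'_i)\,\sigma_i(x_a)+C\rho r^{1+\alpha}\\
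&\le2\bar\omega\underline\epsilon\,\big(H\ell_{k'}+C\rho r^\alpha\big)+C\rho r^{1+\alpha}.
\end{aligned}$$
Dividing by $\underline\epsilon/2$ and using $\underline\epsilon\ge cr$ gives $(1-4\bar\omega H)\,\ell_{k'}\le C\rho r^\alpha$, as required.

The move $k'$ itself has $\gamma_{k'}\le C\delta\le C\rho r^\alpha$. The moves in $(k',k]$ are fast, and by (19) and (21) they contribute at most
$$\frac{4c_0\rho r}{(r/2)^{1-\alpha}}\le4\rho r^\alpha.$$
Hence $\ell_{k+1}\le C_1\rho r^\alpha$, with $C_1$ independent of $K$. Taking $K=C_1$ closes the induction.

*Step 5: summation.* If iteration $a'-1$ is a slow move, it contributes at most $C\delta$. With (22), the slow moves of the block therefore contribute at most $C\rho r^\alpha$ in total.

If the block ends by reaching the required decrease, concavity gives
$$r_a^\alpha-r_{a'}^\alpha\ge\alpha r^{\alpha-1}(r-r_{a'})\ge\alpha c_0\rho r^\alpha.$$
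Its slow moves then contribute at most $C(r_a^\alpha-r_{a'}^\alpha)$. Otherwise the block ends at $T$, and they contribute at most $Cr_{k_*}^\alpha$.

Start the first block at the first slow move in $[k_*,T)$, and each later block at the first slow move not yet covered. The blocks are disjoint, they cover all slow moves in $[k_*,T)$, and at most one of them ends at $T$. Summing over the blocks and adding (19) proves (18).

Finally, $x_c$ is an accumulation point and $r_k\to0$. We can thus choose $k_*$ so that $\|x_{k_*}-x_c\|+Cr_{k_*}^\alpha$ is smaller than the radius of $U$. Then (18) forces $T=\infty$. The sequence has finite length, so it converges, and its limit is $x_c$. Every sufficiently large index can now serve as $k_*$, which gives (7). $\blacksquare$
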